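\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Calibrating the memory of random number generator tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko constructed a computable test for random number generators that is consistent for all sequences with $n-K(x_1\dots x_n)-\log(1/\omega_n)\to\infty$, where $K$ is prefix complexity and $\sum\omega_n\le1$. For tests with unlimited memory, the largest detectable set of sequences follows from known results on 2-randomness. We determine how much memory consistency requires. Our tests read the sample once, know the time $n$, and keep $s(n)$ bits, where $s$ is computable, unbounded and grows by 0 or 1 at each step. For every computable integer-valued $g$, a computable test of this kind that is consistent for all sequences with $g(n)-K(x_1\dots x_n)\to\infty$ exists if and only if $\sum_n2^{s(n)-g(n)}$ is infinite or is a Martin-L\"of random number. In particular, one test with $n-2\log n$ bits covers Ryabko's alternative for all $\omega$. Tossing coins does not change the criterion, but free access to a random seed does. For seeded tests we prove a necessary condition, and we show that it is sufficient when $s$ grows in long runs. For example, for $g(n)=\sigma n+O(1)$ with rational $\sigma\in(0,1)$, memory $\sigma n-b\log n$ suffices exactly for $b\le1$ without a seed and exactly for $b\le2$ with one.
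\end{abstract}

\textbf{keywords:} randomness testing, random number generator, consistent test, limited memory, Kolmogorov complexity, algorithmic information theory.

\section{Introduction and the statement of the problem}

Statistical tests for random number generators (RNGs) are a routine part of cryptographic practice \cite{NIST}. A test receives a prefix $x|_1^n=x_1\dots x_n$ of the output and decides whether to reject the hypothesis $H_0$ that the bits are independent and unbiased. It is consistent for an infinite sequence $x$ if, at every significance level, it rejects all sufficiently long prefixes of $x$. The defects of a generator need not be stationary, so it is natural to describe the alternative in terms of algorithmic information theory (AIT) \cite{DH}.

Ryabko \cite[Theorem 2]{R21} constructed a computable test that is consistent for every $x$ such that
\begin{equation}\label{ry}
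n-K(x|_1^n)-\log(1/\omega_n)\to\infty .
\end{equation}
Here $K$ is the prefix-free Kolmogorov complexity, and the positive weights $\omega_n$, with $\sum\omega_n\le1$, are parameters of the test. The result covers the $\sigma$-compressible sequences, those with $K(x|_1^n)\le\sigma n+o(n)$, for all $\sigma<1$. In \cite{R21} the logarithmic term is interpreted as the price of computability. The later paper \cite{R24} compares particular tests by means of Hausdorff dimension.

When resources are unlimited, the best form of this theorem can be read off from the AIT literature, and it has no logarithmic term. Martin-L\"of's universal test \cite{ML}, run for $n$ steps on a sample of length $n$, is consistent for every non-random sequence. A theorem of Nies, Stephan and Terwijn \cite{NST} gives a computable test that is consistent for every sequence that is not 2-random. By a theorem of Miller \cite{M09}, these are the sequences with
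\begin{equation}\label{two}
n+K(n)-K(x|_1^n)\to\infty .
\end{equation}
No computable test is consistent for any other sequence \cite{M04,NST}; see also \cite[Theorem 6]{BMSV}. So the alternative cannot be enlarged further. However, when these tests are run on a growing sample, they retain all of it.

The purpose of this article is to find exactly how much has to be retained. Theorem~\ref{t1} treats one-pass tests that keep $s(n)$ bits at time $n$, for every computable unbounded $s$ with increments 0 or 1. It shows that the threshold (\ref{two}) holds, in both directions and up to an additive constant, with the first term $n$ replaced by $s(n)$. It also gives a necessary and sufficient condition for testing any alternative defined by a computable bound on $K(x|_1^n)$, such as (\ref{ry}). The known threshold is the case $s(n)=n$.

Theorem~\ref{t2} treats tests that may consult a random seed at no cost in memory. They are governed by a different series. Its divergence is necessary whenever $n-s(n)\to\infty$, and it is sufficient if, in addition, $s$ grows in long runs. Since a test with a fixed random seed is a deterministic non-computable test, this shows that computability does have a price once memory is limited.

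Testing with limited memory has mostly been studied for probabilistic alternatives; see the survey \cite{BOS}. That a machine with little memory can be deceived by inputs of low complexity is the basic fact behind space-bounded pseudorandom generators \cite{NZ}. Those generators produce finite words and lose at least a constant factor, whereas we need infinite sequences and additive precision. The sources of the techniques we use are indicated next to the proofs.

The next part gives definitions and the known results that we use. The third part is about deterministic and randomized tests, and the fourth is about seeded tests. A short conclusion states what remains open.

\section{Definitions and auxiliary results}

\subsection*{The model.}
Logarithms are binary, and $\lambda$ is the uniform measure on $\{0,1\}^\infty$. We write $w\preceq x$ if $w$ is a prefix of $x$. ``Random'' means Martin-L\"of random, and ``2-random'' means random relative to the halting problem. A real number is random if the binary expansion of its fractional part is.

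For a computable integer-valued function $g$ we consider the alternative
\[
H_g=\{x\in\{0,1\}^\infty:\ g(n)-K(x|_1^n)\to\infty\}.
\]
A bounded change of $g$ does not change $H_g$. For computable $\omega$, condition (\ref{ry}) defines $H_g$ with $g(n)=n-\log(1/\omega_n)+O(1)$.

\subsection*{Statistical tests with limited memory.}
A \emph{memory bound} is a computable unbounded function $s$ with $s(0)=0$ and $s(n)-s(n-1)\in\{0,1\}$.

A test is given a rational significance level $\alpha\in(0,1)$ and starts in a fixed state $q_0$. At time $n$ it obtains the state $q_n$ from $(n,q_{n-1},x_n)$, and then a decision to accept or reject from $(n,q_n)$. The test \emph{has memory $s$} if $q_n\in\{0,1\}^{s(n)}$. It has memory $s+O(1)$ if $q_n\in\{0,1\}^{s(n)+c}$, where $c$ may depend on $\alpha$. Thus we count what is carried from one step to the next. The time index and the work done within a step are free. We distinguish three kinds of tests.
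\begin{itemize}
\item In a \emph{deterministic} test, states and decisions are given by computable functions.
\item In a \emph{randomized} test, they are drawn, using fresh randomness, with computable rational probabilities. Deterministic tests are a special case.
\item In a \emph{seeded} test, they are given by algorithms with an oracle $r\in\{0,1\}^\infty$, which halt for every $r$. The seed $r$ has distribution $\lambda$ and is not counted as memory. By compactness, the number of seed bits used up to time $n$ has a computable bound.
\end{itemize}

Let $R(w)$ be the probability, over the coins or the seed, that the test rejects at time $|w|$ after reading $w$. We require
\[
2^{-n}\sum_{|w|=n}R(w)\le\alpha\qquad\text{for all }n .
\]
A rejection may be withdrawn later. The test is \emph{consistent for $x$} if, for every $\alpha$, with probability one it rejects $x|_1^n$ for all large $n$. It is consistent for a set if it is consistent for each element. Consistency implies $R(x|_1^n)\to1$, and our negative results exclude even this weaker property at any single level.

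\subsection*{Some results of algorithmic information theory.}
We write $K^y$ for prefix complexity with oracle $y$, defined by one universal oracle machine. For each $y$ we have $\sum_w2^{-K^y(w)}\le1$. The first three facts below can be found in \cite{DH}.

(F1) If numbers $\xi_n\ge0$ are lower semicomputable relative to $y$, uniformly in $n$, and $\sum\xi_n<\infty$, then $\xi_n=O(2^{-K^y(n)})$.

(F2) A non-negative lower semicomputable function on $\{0,1\}^\infty$ with finite integral is finite at every random sequence. A sequence $y$ is random relative to $r$ if and only if $\sup_m(m-K^r(y|_1^m))<\infty$.

(F3) (van Lambalgen.) A pair $(r,y)$ is random if and only if $r$ is random and $y$ is random relative to $r$. The same holds with $r$ and $y$ exchanged.

(F4) \cite{NST} There is a computable time bound $t$ such that $m-C^t(y|_1^m)\to\infty$ for every $y$ that is not 2-random. Here $C^t$ is the plain complexity with time bound $t$, which is computable.

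(F5) \cite[Theorem 2.2 and its relativization]{BDNM} Let $f$ be computable and integer-valued, with $S_f=\sum_n2^{-f(n)}<\infty$. For every oracle $y$, the number $S_f$ is random relative to $y$ if and only if $\liminf_n(f(n)-K^y(n))<\infty$. This is due to Bienvenu and Downey and, with an oracle, to H\"olzl, Kr\"aling and Merkle. By a result of Solovay \cite[Theorem 2.1]{BDNM}, there is such an $f$ with $S_f$ random.

The statement in \cite{BDNM} has $f\ge0$. Our $f$ has only finitely many negative values, and changing them alters $S_f$ by a rational number.

\section{Computable tests with limited memory}

Given a memory bound $s$, let $\pi(w)$ be the subword of $w$ formed by the positions $n$ with $s(n)>s(n-1)$. The test $T_s$ stores $q_n=\pi(x|_1^n)$ and
\begin{equation}\label{test1}
\text{rejects $H_0$ if}\quad s(n)-C^t(q_n)>\lceil\log(1/\alpha)\rceil .
\end{equation}
Under $H_0$ the word $q_n$ is uniform on $\{0,1\}^{s(n)}$, and fewer than $2^{m-k}$ words have $C^t<m-k$. Hence $T_s$ has level $\alpha$. The next theorem shows that, for the alternatives $H_g$, no computable way of summarizing the sample is better than this one.

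\begin{theorem}\label{t1}
Let $s$ be a memory bound.

i) The deterministic test $T_s$ has memory $s$ and is consistent for every $x$ such that
\begin{equation}\label{cond1}
\sum_n2^{s(n)-K(x|_1^n)}=\infty\qquad\text{or}\qquad s(n)+K(n)-K(x|_1^n)\to\infty .
\end{equation}

ii) For every randomized test with memory $s+O(1)$ and every level $\alpha$, there is a sequence $x$ such that
\[
K(x|_1^n)\le s(n)+K(n)+O(1)\ \text{ for all }n,\qquad \liminf_nR(x|_1^n)\le\alpha .
\]

iii) Let $g$ be computable and integer-valued. If $\sum_n2^{s(n)-g(n)}$ is infinite or is a random number, then $T_s$ is consistent for $H_g$. Otherwise no randomized test with memory $s+O(1)$ is consistent for $H_g$.
\end{theorem}

\begin{corollary}\label{c1}
Let $s$ be a memory bound. There is a deterministic (equivalently, randomized) test with memory $s$ that is consistent

i) for all sequences that satisfy (\ref{ry}) with some $\omega$, computable or not, if and only if $\sum_n2^{(s(n)-n)/2}=\infty$;

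ii) for all $\sigma$-compressible sequences, where $\sigma\in[0,1)$ is fixed, if and only if $\limsup_ns(n)/n>\sigma$;

iii) for all non-random sequences if and only if $n-s(n)$ is bounded.
\end{corollary}

For instance, the condition in i) holds for $s(n)=n-2\log n+O(1)$.

The positive half of the theorem adapts the ample excess lemma of Miller and Yu \cite{MY} and the argument of \cite{M09}. For the negative half we apply repeatedly the linear programming method by which Koller and Megiddo \cite{KM} construct small sample spaces.

{\it Proof of Theorem \ref{t1}.}
i) Suppose that $T_s$ is not consistent for $x$, and put $y=\pi(x)$. By (\ref{test1}) and (F4), $y$ is 2-random. Define
\[
\xi_n(y)=\sum_{|w|=n,\ \pi(w)\preceq y}2^{s(n)-K(w)} .
\]
The function $\sum_n\xi_n$ is lower semicomputable, and its integral is at most $\sum_w2^{-K(w)}\le1$. By (F2), $\sum_n\xi_n(y)<\infty$. Since $\xi_n(y)\ge2^{s(n)-K(x|_1^n)}$, the first condition in (\ref{cond1}) fails. Moreover, (F1) gives
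\begin{equation}\label{ample}
K(x|_1^n)\ge s(n)+K^y(n)-O(1).
\end{equation}

Let $f$ be any computable integer-valued function for which $S_f$ is finite and random. The number $S_f$ is computable from the halting problem, so $y$ is random relative to $S_f$. By (F3), $S_f$ is random relative to $y$. From (F5) and (\ref{ample}) we obtain
\begin{equation}\label{sol}
\liminf_n\big(s(n)+f(n)-K(x|_1^n)\big)<\infty .
\end{equation}
Such an $f$ exists, and $K(n)\le f(n)+O(1)$ by (F1). So the second condition in (\ref{cond1}) fails too.

ii) Fix the test and $\alpha$, and let the states at time $n$ have $s(n)+c$ bits, $c\ge0$. Let $P_w$ be the distribution of the state after reading $w$. It is a rational vector computable from $w$. Put $m_0=0$, and for $k\ge1$ let $m_k$ be the last $n$ with $s(n)=k$.

We compute rational probability distributions $\mu_k$ on $\{0,1\}^{m_k}$ such that $\mu_{k-1}$ is the marginal of $\mu_k$ and
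\begin{equation}\label{match}
\sum_{|w|=m_k}\mu_k(w)P_w=2^{-m_k}\sum_{|w|=m_k}P_w .
\end{equation}
Let $N_k$ be the size of the support of $\mu_k$. The distribution $\mu_0$ is concentrated on the empty word, so $N_0=1$.

Suppose that $\mu_{k-1}$ has been found. Take as unknowns the values of $\mu_k$ on the extensions of the words in the support of $\mu_{k-1}$. The condition on the marginal consists of $N_{k-1}$ linear equations, and (\ref{match}) consists of $2^{k+c}$. This system has a non-negative solution, namely the extension of $\mu_{k-1}$ by independent uniform bits. Indeed, reading these bits applies the same stochastic matrix to both sides of (\ref{match}) for $k-1$. A rational linear system with a non-negative solution has a basic one, which is rational and has no more non-zero entries than there are equations. We find such a solution by search. Thus
\[
N_k\le N_{k-1}+2^{k+c},\qquad\text{and so}\qquad N_k\le2^{k+c+1}.
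\]

The $\mu_k$ define a measure $\mu$ on infinite sequences. The probability $R(w)$ is a linear function of $P_w$ when $|w|$ is fixed, so (\ref{match}) gives $\int R(x|_1^{m_k})\,d\mu\le\alpha$ for all $k$. By Fatou's lemma there is an $x$, all of whose prefixes have positive $\mu$-measure, with $\liminf_kR(x|_1^{m_k})\le\alpha$.

If $s(n)=k\ge1$, then $n\le m_k$. So from $n$ we can compute a list of at most $2^{s(n)+c+1}$ words that contains $x|_1^n$. A shortest program for $n$, followed by an index of $s(n)+c+1$ bits, is a self-delimiting description of $x|_1^n$. This gives the bound on the complexity.

iii) Put $f=g-s$. If $S_f=\infty$, then every $x\in H_g$ satisfies the first condition in (\ref{cond1}). If $S_f$ is finite and random, then by (\ref{sol}) every $x$ for which $T_s$ is not consistent lies outside $H_g$. In the remaining case $f(n)-K(n)\to\infty$ by (F5), so the sequence from ii) belongs to $H_g$. The theorem is proved.

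{\it Proof of Corollary \ref{c1}.}
In each case we use $T_s$ for sufficiency, and the sequence from Theorem~\ref{t1} ii) for necessity.

i) A sequence satisfies (\ref{ry}) with some $\omega$ if and only if $\sum_n2^{K(x|_1^n)-n}<\infty$. This is because the terms of a convergent positive series can be multiplied by factors tending to infinity without destroying convergence. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_n2^{(s(n)-n)/2}\Big)^2\le\sum_n2^{s(n)-K(x|_1^n)}\cdot\sum_n2^{K(x|_1^n)-n},
\]
which proves sufficiency. If the left side is finite, then $K(n)\le(n-s(n))/2+O(1)$ by (F1). The undetected sequence then has $K(x|_1^n)-n\le(s(n)-n)/2+O(1)$, so it satisfies (\ref{ry}) with some $\omega$.

ii) If $\limsup s(n)/n>\sigma$, then for $\sigma$-compressible $x$ the series in (\ref{cond1}) has unbounded terms. Otherwise $s(n)+K(n)\le\sigma n+o(n)$, and the undetected sequence is $\sigma$-compressible.

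iii) If $n-s(n)$ is bounded and $x$ is not random, then the same series has unbounded terms by (F2). If $n-s(n)$ is unbounded, let $n_i$ be the first $n$ with $n-s(n)=i$. The undetected sequence has $K(x|_1^{n_i})\le n_i-i+O(\log i)$, so it is not random.

\section{Tests with a random seed}

In this part $s$ is a memory bound with $n-s(n)\to\infty$. The positions $n$ with $s(n)>s(n-1)$ form maximal intervals $U_1<U_2<\dots$, which we call \emph{runs}. Put
\[
a_j=|U_j|,\qquad \ell_j=a_1+\dots+a_j,\qquad e_j=\max U_j,\qquad J_j=\{e_{j-1}+1,\dots,e_j\},
\]
with $e_0=\ell_0=0$. We say that $s$ has \emph{long runs} if $\sum_j2^{-a_j}<\infty$. For example, this holds if $a_j\ge2\log j$.

The test $T_s$ discards the bit that follows a run. Our seeded test $T_s^*$ instead discards a randomly chosen direction in the block formed by the run and this bit. Let $z_j\in\{0,1\}^{a_j+1}$ be the restriction of $x$ to the block $B_j=U_j\cup\{e_j+1\}$. Cut the seed into words $u_j\in\{0,1\}^{a_j+1}$, and replace any all-zero word by $0\dots01$. Define
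\[
h_j:\{0,1\}^{a_j+1}\to\{0,1\}^{a_j}
\]
as follows. Let $i$ be the position of the last 1 in $u_j$. Of the two words $z$ and $z\oplus u_j$, take the one with 0 in position $i$, and delete this position. The map $h_j$ is onto, and its fibres are the pairs $\{z,z\oplus u_j\}$. Put
\[
y=h(z_1,z_2,\dots)=h_1(z_1)h_2(z_2)\dots
\]

At a time $n\in J_j$ the test stores $h_1(z_1)\dots h_{j-1}(z_{j-1})$ and the bits of $x$ read so far in the run $U_j$. These are exactly $s(n)$ bits, and they are determined by $n$, the previous state, $x_n$ and the seed. The test
\begin{equation}\label{test2}
\text{rejects $H_0$ if}\quad\max_{m\le\ell_{j-1}}\big(m-K_n^r(y|_1^m)\big)\ge\log(1/\alpha),
\end{equation}
where $K^r_n$ is defined like $K^r$ but allows only programs of length at most $n$ that halt within $n$ steps.

\begin{theorem}\label{t2}
Let $s$ be a memory bound with $n-s(n)\to\infty$.

i) The test $T_s^*$ has memory $s$ and has level $\alpha$ for every fixed seed. If $s$ has long runs, then for every random seed the test is consistent for all $x$ such that
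\begin{equation}\label{cond2}
\sum_j\Big(\sum_{n\in J_j}2^{s(n)-K(x|_1^n)}\Big)^{1/2}=\infty .
\end{equation}

ii) Let $g$ be computable and integer-valued, and put $A_j=\sum_{n\in J_j}2^{s(n)-g(n)}$. If $\sum_j\sqrt{A_j}<\infty$, then for every seeded test with memory $s+O(1)$, every level $\alpha$ and every $\varepsilon>0$, there is an $x\in H_g$ with $\liminf_nR(x|_1^n)\le\alpha+\varepsilon$.

In particular, if $s$ has long runs, then a seeded test with memory $s$ that is consistent for $H_g$ exists if and only if $\sum_j\sqrt{A_j}=\infty$.
\end{theorem}

\begin{corollary}\label{c2}
Let $b\ge0$ and $\sigma\in(0,1)$ be rational. Suppose that a computable integer-valued $g$ and a memory bound $s$ satisfy one of the following:
\begin{align*}
\text{(a)}\quad&g(n)=n-2\log n+O(1),&&s(n)=n-3\log n-b\log\log n+O(1);\\
\text{(b)}\quad&g(n)=\sigma n+O(1),&&s(n)=\sigma n-b\log n+O(1).
\end{align*}
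Then a deterministic or randomized test with memory $s$ that is consistent for $H_g$ exists if and only if $b\le1$. A seeded one exists if and only if $b\le2$.
\end{corollary}

Case (a) is the alternative (\ref{ry}) with $\omega_n=1/(n(n+1))$.

The proof of part i) rests on an estimate for the image of a set under $h$. It is an analogue of Lyons's capacity bound for percolation on trees \cite{Ly}, and it uses the same comparison with an electrical network. Capacity has been used in AIT to study random closed sets and functions \cite{DK,CP,MR}. Unlike in percolation, the subtrees here are dependent, because they share the seed. We replace independence by the Cauchy--Schwarz inequality applied to the many children of a node, and this is where long runs are needed.

Call $v=(z_1,\dots,z_j)$ a \emph{node} of depth $j\ge0$, and put $\ell(v)=\ell_j$. Let $\Pi_j=\prod_{i>j}(1+2^{-a_i-2})$, which is finite if $s$ has long runs.

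\begin{lemma}\label{cap}
Suppose that $s$ has long runs. Let $\phi\ge0$ be a function on nodes, and let $E$ be the set of all $(z_1,z_2,\dots)$ with $\sum_{j\ge0}\phi(z_1,\dots,z_j)>1$. Then
\[
\E_r\,\lambda(h(E))\le5\,\Pi_0\sum_v2^{-\ell(v)}\phi(v)^2 .
\]
\end{lemma}

{\it Proof of Lemma \ref{cap}.}
Let $E_N$ be defined like $E$, with the sum restricted to $j\le N$. These sets increase to $E$, so it suffices to prove the bound for $E_N$.

For a node $v$ of depth $j\le N$, let $I_v$ be the set of all sequences $h_{j+1}(z_{j+1})h_{j+2}(z_{j+2})\dots$ obtained from the elements of $E_N$ that extend $v$. It is a finite union of cylinders and depends only on $u_{j+1},\dots,u_N$. Put $p_v=\E_r\lambda(I_v)$.

Let $j<N$, and write $a=a_{j+1}$, $u=u_{j+1}$ and $\delta=2^{-a-2}\le1/8$. Below $z$ and $z'$ range over $\{0,1\}^{a+1}$. Put $Q=2^{-a}\sum_z\lambda(I_{vz})$. Summing over the fibres of $h_{j+1}$, we get
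\[
\lambda(I_v)=2^{-a}\sum_{\{z,z\oplus u\}}\lambda\big(I_{vz}\cup I_{v(z\oplus u)}\big)
=Q-2^{-a-1}\sum_z\lambda\big(I_{vz}\cap I_{v(z\oplus u)}\big).
\]
The sets $I_{vz}$ do not depend on $u$, and $u$ takes every non-zero value with probability at least $2^{-a-1}$. Also,
\[
\sum_{z\ne z'}\lambda(I_{vz}\cap I_{vz'})=\int\Big(\sum_z\mathbf 1_{I_{vz}}\Big)^2d\lambda-2^aQ\ \ge\ (2^aQ)^2-2^aQ .
\]
So the average of $\lambda(I_v)$ over $u$ is at most $(1+\delta)Q-Q^2/4$. Now average over the rest of the seed, and put $P=\E Q=2^{-a}\sum_zp_{vz}$. Jensen's inequality gives
\begin{equation}\label{rec}
p_v\le(1+\delta)P-\frac{P^2}4\le(1+\delta)P\Big(1-\frac P5\Big)\le\frac{(1+\delta)P}{1+P/5}.
\end{equation}

Let $\theta_v=\max\{0,1-\sum_w\phi(w)\}$, where $w$ ranges over the proper prefixes of $v$. We prove by downward induction on the depth $j$ that
\begin{equation}\label{ind}
2^{-\ell(v)}\theta_v^2\,p_v\le5\,\Pi_j\sum_{w\succeq v}2^{-\ell(w)}\phi(w)^2 .
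\end{equation}
At depth $N$, either $p_v=0$ or $\theta_v\le\phi(v)$, so (\ref{ind}) holds. At a depth $j<N$, all children $vz$ have the same value $\theta_{vz}=\theta$, and $\theta_v\le\theta+\phi(v)$. The Cauchy--Schwarz inequality gives
\[
(\theta+\phi(v))^2P\le(1+P/5)\big(\theta^2P+5\phi(v)^2\big).
\]
Together with (\ref{rec}), this yields
\[
2^{-\ell(v)}\theta_v^2\,p_v\le(1+\delta)\Big(\sum_z2^{-\ell(vz)}\theta_{vz}^2\,p_{vz}+5\cdot2^{-\ell(v)}\phi(v)^2\Big).
\]
Since $(1+\delta)\Pi_{j+1}=\Pi_j$ and $\Pi_{j+1}\ge1$, the induction hypothesis gives (\ref{ind}). At the root, $\theta_v=1$ and $I_v=h(E_N)$. The lemma is proved.

{\it Proof of Theorem \ref{t2}, part i).}
Fix the seed $r$. Under $H_0$ the sequence $y$ is uniform, because each $h_j$ is two-to-one and onto. The test can reject only if $y$ has a prefix $w$ with $2^{-|w|}\le\alpha2^{-K^r(w)}$. The probability of this event is at most $\alpha\sum_w2^{-K^r(w)}\le\alpha$.

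If $y$ is not random relative to $r$, then by (F2) the inequality (\ref{test2}) holds for all large $n$. By (F3), it remains to show that (\ref{cond2}) makes the pair $(r,y)$ non-random.

A node of depth $j$ assigns bits to the $\ell_j+j$ positions in $B_1\cup\dots\cup B_j$. If $n\in J_j$, then exactly $s(n)+j-1$ of these positions are at most $n$. Say that a word $w$ of length $n$ \emph{agrees} with the node if they coincide at those positions. Then $w$ agrees with exactly $2^{\ell_j+1-s(n)}$ nodes of depth $j$. Put $\psi=0$ at the root, and for $v$ of depth $j\ge1$ put
\[
\psi(v)=\sum_{|w|\in J_j,\ w\text{ agrees with }v}2^{s(|w|)-K(w)} .
\]
Then $\sum_v2^{-\ell(v)}\psi(v)\le2\sum_w2^{-K(w)}\le2$.

Let $E^k$ be the set from Lemma~\ref{cap} for $\phi=2^{-k}\sqrt\psi$, and let $V_k=\{(r,y):y\in h(E^k)\}$, where $h$ is determined by $r$. By the lemma, $V_k$ has measure at most $10\,\Pi_0\,4^{-k}$. The function $\psi$ is lower semicomputable. The map $h$ takes the set of extensions of a node onto a cylinder that is computed from the node and finitely many bits of $r$. Hence the sets $V_k$ are uniformly effectively open, and after a shift of the index they form a Martin-L\"of test.

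If $z_1,z_2,\dots$ are the blocks of $x$, then $\psi(z_1,\dots,z_j)\ge\sum_{n\in J_j}2^{s(n)-K(x|_1^n)}$. So (\ref{cond2}) implies that $(r,y)\in V_k$ for all $k$, as required.

{\it Proof of Theorem \ref{t2}, part ii).}
The linear system used for Theorem~\ref{t1} would now need equations for every value of the seed. Instead we match the distribution of the state approximately, by random sampling, as in the approximation of output statistics \cite{HV}. Fix the test and $\alpha$, and let the states at time $n$ have $s(n)+c$ bits.

\emph{Step 1: the sizes of the samples.}
Let $\gamma_j$ be the largest integer with $A_j\le4^{-\gamma_j}$. Then $\sum_j2^{-\gamma_j}<\infty$. In particular the $\gamma_j$ are bounded below, so the integers $\beta_j=\min_{i\ge j}(\gamma_i+i-j)$ form a computable sequence. We have $\beta_j\le\gamma_j$ and $\sum_j2^{-\beta_j}\le2\sum_i2^{-\gamma_i}$. After adding one integer constant to all the $\beta_j$, we may assume that
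\[
\beta_j\ge\beta_{j-1}-1,\qquad A_j=O(4^{-\beta_j}),\qquad\Sigma:=\sum_j2^{-\beta_j}\le1 .
\]
The computable numbers $2^{s(n)-g(n)+\beta_j}$, $n\in J_j$, have the finite sum $\sum_j2^{\beta_j}A_j$. By (F1),
\begin{equation}\label{Kn}
K(n)\le g(n)-s(n)-\beta_j+O(1)\qquad(n\in J_j).
\end{equation}

To end up in $H_g$ we have to lower $\beta_j$ by an unbounded amount $\kappa_j$. This amount need not be computable, but it will have a short description. Put $\Sigma_j=\sum_{i<j}2^{-\beta_i}$, and let $\tau_k$ be the largest multiple of $4^{-k}$ that is strictly less than $\Sigma$. Thus $0=\tau_0\le\tau_1\le\dots$. Put $\kappa_1=0$ and, for $j\ge2$,
\[
\kappa_j=\begin{cases}\kappa_{j-1}+1&\text{if }\beta_j\ge\beta_{j-1}\text{ and }\Sigma_j\ge\tau_{\kappa_{j-1}+1},\\ \kappa_{j-1}&\text{otherwise.}\end{cases}
\]
Since $\beta_j\to\infty$ and $\Sigma_j\to\Sigma$, we have $\kappa_j\to\infty$. Whenever $k\le\kappa_j$,
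\begin{equation}\label{digits}
\tau_k\le\Sigma_j<\Sigma\le\tau_k+4^{-k}.
\end{equation}
It follows that $\sum_{j:\,\kappa_j\ge k}2^{-\beta_j}\le4^{-k}$. So the integers $\rho_j=\beta_j-\kappa_j$ satisfy
\begin{equation}\label{rho}
\sum_j2^{-\rho_j}\le\sum_{k\ge0}2^k4^{-k}=2,\qquad\rho_j\ge-1,\qquad\rho_j\ge\rho_{j-1}-1 .
\end{equation}
By (\ref{digits}), we also have $\tau_k=4^{-k}\lfloor4^k\Sigma_j\rfloor$ for all $k\le\kappa_j$. Hence $\rho_1,\dots,\rho_j$ can be computed from the pair $(j,\kappa_j)$: run the recursion until the value $\kappa_j$ is reached, and keep that value afterwards.

\emph{Step 2: sampling.}
Let $L$ be a list of words of length $n$, possibly with repetitions. For a seed $r$, let $\nu_L^r$ be the distribution of the state after reading a uniformly chosen entry of $L$. Let $\nu_n^r$ be the distribution of the state at time $n$ under $H_0$. Put
\[
\Phi(L)=\E_r\,D(\nu_L^r\,\|\,\nu_n^r),
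\]
where $D$ is the Kullback--Leibler divergence in nats. This number is finite, because every reachable state has positive probability under $H_0$. It is computable from $L$ to any precision. Replacing every entry by all its extensions of a given length does not increase $\Phi$. Indeed, for each $r$ this applies the same stochastic matrix to both distributions \cite{CT}.

Now let $n'>n$, let $N$ be a multiple of $|L|$, and let $M$ be the number of states at time $n'$. Form a random list $L'$ by taking $N/|L|$ copies of each entry and extending the copies independently, by uniform bits, to length $n'$. We claim that
\begin{equation}\label{samp}
\E\,\Phi(L')\le\Phi(L)+M/N .
\end{equation}
Fix $r$, and write $\hat\nu=\nu^r_{L'}$ and $\bar\nu=\E\hat\nu$. Then
\[
\E D(\hat\nu\|\nu_{n'}^r)=D(\bar\nu\|\nu_{n'}^r)+\E D(\hat\nu\|\bar\nu).
\]
The distribution $\bar\nu$ corresponds to the list of all extensions, so the first term is at most $D(\nu_L^r\|\nu_n^r)$. Each $\hat\nu(q)$ is the average of $N$ independent indicators, so its variance is at most $\bar\nu(q)/N$. The inequality $\ln\xi\le\xi-1$ therefore gives
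\[
\E D(\hat\nu\|\bar\nu)\le\sum_{q:\,\bar\nu(q)>0}\frac{\operatorname{Var}\hat\nu(q)}{\bar\nu(q)}\le\frac MN .
\]
Averaging over $r$ proves (\ref{samp}).

\emph{Step 3: the undetected sequence.}
Fix an integer $d\ge1$ with $2^{c+1-d}\le\varepsilon^2$. Let $L_0$ consist of the empty word, so that $\Phi(L_0)=0$. For $j\ge1$ we construct a list $L_j$ of $2^{\ell_j+\rho_j+d}$ words of length $e_j$.

Apply Step 2 to $L_{j-1}$ with $n'=\min U_j$ and $N=2^{\ell_{j-1}+1+\rho_j+d}$. By (\ref{rho}), $N$ is a multiple of $|L_{j-1}|$. Since $s(n')=\ell_{j-1}+1$, we have $M/N=2^{c-d-\rho_j}$. By (\ref{samp}), one of the finitely many possible lists $L'$ satisfies
\[
\Phi(L')<\Phi(L_{j-1})+2^{c+1-d-\rho_j}.
\]
The inequality is strict, so a fixed search algorithm finds such a list. Let $L_j$ be obtained from it by replacing every entry by all its $2^{a_j-1}$ extensions of length $e_j$. By (\ref{rho}), $\Phi(L_j)\le2^{c+2-d}\le2\varepsilon^2$ for all $j$.

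The uniform distributions on the lists $L_j$ are the marginals of one measure $\mu$ on infinite sequences. The inequalities of Pinsker \cite{CT} and Jensen give
\[
\int R(x|_1^{e_j})\,d\mu\le\alpha+\sqrt{\Phi(L_j)/2}\le\alpha+\varepsilon .
\]
By Fatou's lemma there is an $x$ such that $x|_1^{e_j}$ occurs in $L_j$ for all $j$ and $\liminf_jR(x|_1^{e_j})\le\alpha+\varepsilon$.

It remains to check that $x\in H_g$. Let $n\in J_j$. By construction, the entries of $L_j$ have at most $2^{s(n)+\rho_j+d+1}$ distinct prefixes of length $n$. By Step 1, both $L_j$ and $\rho_j$ can be computed from $n$ and $\kappa_j$. Using (\ref{Kn}), we obtain
\begin{align*}
K(x|_1^n)&\le K(n)+2\log(\kappa_j+1)+s(n)+\rho_j+O(1)\\
&\le g(n)-\kappa_j+2\log(\kappa_j+1)+O(1).
\end{align*}
Since $\kappa_j\to\infty$, this proves ii).

Finally, if $\sum_j\sqrt{A_j}=\infty$, then every $x\in H_g$ satisfies (\ref{cond2}). Almost every seed is random, so the last statement of the theorem follows from i) and ii).

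{\it Proof of Corollary \ref{c2}.}
We write $\asymp$ for equality up to constant factors. We have $2^{s(n)-g(n)}\asymp n^{-1}(\log n)^{-b}$ in case (a) and $2^{s(n)-g(n)}\asymp n^{-b}$ in case (b). For $b\le1$ the series diverges. For $b>1$ its tails have a computable bound that tends to zero, so its sum is computable and hence not random. The first statement now follows from Theorem~\ref{t1} iii). We turn to seeded tests.

(a) Let $s_0$ be the memory bound that increases at every position except $\lfloor2^{j/3}j^{-b/3}\rfloor$, $j\ge j_0$, where $j_0$ is large. Then $s_0=s+O(1)$. For a suitable integer $c$, the memory bound $s'=\max\{s_0-c,0\}$ satisfies $s'\le s\le s'+O(1)$. The lengths of its runs grow exponentially, and for $s'$ we have $A_j\asymp j^{-b}$. Thus $\sum\sqrt{A_j}=\infty$ exactly when $b\le2$. Both directions follow from Theorem~\ref{t2} applied to $s'$.

(b) If $b>2$, then $\sum_j\sqrt{A_j}\le\sum_n2^{(s(n)-g(n))/2}<\infty$, and Theorem~\ref{t2} ii) applies.

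Let $b\le2$. Put $a'_j=\lceil2\log(j+1)\rceil$, and let $e'_j$ be the first $n$ with $s(n)=a'_1+\dots+a'_j$. Since the increments of $s$ are at most 1, the intervals $(e'_j-a'_j,e'_j]$ are disjoint. Let $s'$ be the memory bound that increases exactly on these intervals. Then $s'\le s$ and $s'(e'_j)=s(e'_j)$.

We have $e'_j\asymp j\log j$ and $a'_j=\sigma(e'_j-e'_{j-1})+O(1)$. Since $\sigma<1$, consecutive intervals are not adjacent when $j$ is large. So, with finitely many exceptions, they are the runs of $s'$, and $s'$ has long runs. In the series of Theorem~\ref{t2} for $s'$, the terms with $n=e'_j$ alone contribute at least a constant times $\sum_{j\ge2}(j\log j)^{-b/2}=\infty$. Hence $T^*_{s'}$ is consistent for $H_g$.

\section{Conclusion}

For every alternative $H_g$ and every memory bound $s$, the sum $\sum_n2^{s(n)-g(n)}$ decides whether a consistent computable one-pass test exists. When one exists, it is enough to keep a fixed subsequence of the sample.

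A random seed lowers the requirement. By Theorem~\ref{t2} i), any one Martin-L\"of random seed serves for the whole alternative. So in case (b) of Corollary~\ref{c2}, a deterministic non-computable test needs at most $\sigma n-2\log n+O(1)$ bits, while no computable test succeeds with $\sigma n-b\log n$ bits for any $b>1$.

For seeded tests we have proved an exact criterion only for memory bounds with long runs. We do not know whether $\sum_j\sqrt{A_j}=\infty$ is sufficient without this assumption. Our results also give no bound on the sample size at which rejection begins.

\end{document}
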